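\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}\ }

\title{Long-Range Dependence of Saturated Exponential Backoff without Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the channel shared by $N$ interacting saturated nodes in equilibrium. Backoff times are geometric, the number of stages is unlimited, the multiplicative factor is $m>1$, and the initial mean window $W>m$ is fixed. Let $m^{-\alpha}$ be the busy probability of the system with $N-1$ nodes. If $\alpha<2$, which holds for all large $N$, the pair formed by the counts of successful and busy slots has Hurst parameter exactly $(3-\alpha)/2$. The leading term of each variance is proportional to the squared change in the corresponding rate when one node is removed. The dependence is therefore \emph{screened} from the throughput wherever the throughput is flat in $N$.

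A large population does not make the channel memoryless. The two variances over $t$ slots sum to at least $ct^2/(\log t)^{18}$ for all $2\le t\le e^{cN}$, where $c>0$ does not depend on $N$. In every large-population limit the pair thus has \emph{Hurst parameter one}. Over the same time-scales, the busy fraction is within $O(1/\log t)$ of $1/m$ in mean, and the number of nodes that transmit at all is of order $\log t$.
\end{abstract}

\section{Introduction}

Long-range dependence (LRD) of Ethernet traffic \cite{Leland} is usually explained by superposing independent heavy-tailed sources \cite{TWS,GK}. A competing suggestion is that the access protocol creates such dependence by itself. Fukuda \emph{et al.} \cite{Fukuda} traced critical fluctuations in Ethernet simulations to exponential backoff, whereas Willinger \emph{et al.} \cite{Wil} examined explanations based on criticality with skepticism.

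Cho and Jiang \cite{CJ} took up this issue for 802.11 under Bianchi's decoupling assumption \cite{Bianchi}, which turns the nodes into independent renewal processes with a common collision probability $\gamma$. They arrived at a dichotomy. The aggregate of many nodes is Poissonian on ordinary time-scales. On coarse ones it has Hurst parameter $(3-\alpha)/2$ when $\alpha=-\log_m\gamma<2$.

Decoupling is especially doubtful for this purpose. When a node falls silent for a long time, the others collide less and take over its share of the channel. Their reaction is as large as the effect being measured. Mean field limit theorems \cite{BMP} do not address this point, and they require the initial window to grow with the population. Hence we ask:

\smallskip\noindent\textbf{Q1:} \emph{``Is the channel long-range dependent when the nodes interact, and with which Hurst parameter?''} (Theorem~\ref{th:fixed})\smallskip

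The simulations of Tickoo and Sikdar \cite{TS} did not show LRD in the aggregate load. In \cite{CJ} this is attributed to the very coarse time-scales involved. The reaction just described suggests a second cause.

\smallskip\noindent\textbf{Q2:} \emph{``How much of the dependence of individual nodes survives in the aggregate?''} (Theorem~\ref{th:fixed} and Remark~\ref{rem:screen})\smallskip

Finally, the coarse-scale theorem of \cite{CJ} holds $\alpha$ fixed while $N\to\infty$, although the fixed point equation drives $\gamma$ to $1/m$ \cite{Kwak} and hence $\alpha$ to $1$. This conflict is left open there. For interacting nodes it leads to our main question.

\smallskip\noindent\textbf{Q3:} \emph{``What does the channel look like when the population grows and the protocol stays fixed?''} (Theorems~\ref{th:pin} and~\ref{th:main})\smallskip

The closest work on the interacting system concerns recurrence, throughput and delay. Barletta and Borgonovo \cite{BB} give $W>m$ as the condition for ergodicity, and Barletta \emph{et al.} \cite{BBF} study the throughput and the tail of the access delay. Combes \emph{et al.} \cite{CMB} prove positive recurrence when all smaller systems have busy probability below $1/m$. They identify the busy probability of $N-1$ nodes as the collision probability of a long-silent node, and they describe an implicit admission control by which only some nodes use the channel. We know of no earlier proof of LRD for the interacting channel, for fixed $N$ or uniformly in $N$.

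\subsection{Contributions of this work}

We consider saturated nodes in equilibrium, with geometric backoff times, unlimited stages and fixed $W>m>1$. Let $S(t)$ and $B(t)$ count the successful and the busy slots among $t$ consecutive ones. We say that the channel has Hurst parameter $H$ if $\Var S(t)+\Var B(t)=t^{2H+o(1)}$. The two orders of limits give two principles.

\begin{itemize}
\item \textbf{Screening} ($t\to\infty$ first). The formula $H=(3-\alpha)/2$ for $\alpha<2$ is exact once $\gamma$ is replaced by the busy probability of $N-1$ nodes. The amplitude of the fluctuations of $S$, however, is set by the \emph{marginal} throughput of a node, where independence would give its \emph{average} throughput (Theorem~\ref{th:fixed}).
\item \textbf{Criticality} ($N\to\infty$ first). The sum of the variances is within a power of $\log t$ of its largest possible order $t^2$, up to times exponential in $N$. Every limit of the channel has $H=1$, with no tuning of $m$ or $W$ (Theorem~\ref{th:main}).
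\end{itemize}

Section~\ref{sec:model} presents the model and a conservation law on which all proofs rest. Section~\ref{sec:fixed} treats a fixed population. Section~\ref{sec:uniform} derives estimates that are uniform in $N$, and Section~\ref{sec:wavelet} proves the main theorem. The longer arguments are in the Appendix.

\section{The Backoff Process Revisited}\label{sec:model}

\subsection{Basic Operation}

Time is counted in slots, idle or busy, as in \cite{Bianchi}. We assume the following throughout.
\begin{itemize}
\item[\textbf{A.1}] There are $N$ saturated nodes in a single cell. A slot is \emph{busy} if at least one node transmits and \emph{successful} if exactly one does.
\item[\textbf{A.2}] Given the past, nodes transmit independently. A node in stage $k\in\{0,1,\dots\}$ does so with probability $1/W_k$, where $W_k=Wm^k$. It moves to stage $0$ after its success and to stage $k+1$ after its collision.
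\item[\textbf{A.3}] The real numbers $W>m>1$ do not depend on $N$. We put $a=W-m$.
\end{itemize}
This is the chain of \cite{BB,CMB}. The parameters of 802.11b correspond to $m=2$ and $W\approx16$.

Let $X_u=(k_1,\dots,k_N)$ be the stages at the beginning of slot $u$, and let $w_i=W_{k_i}$ be the windows. The chain is aperiodic, and the state $0$ can be reached from any state in $N$ slots. Lemma~\ref{lem:return} shows that there is a unique equilibrium $\pi$; for $N=1$ it is concentrated at $0$. The symbols $\Pb$, $\E$, $\Var$ and $\sd$ (standard deviation) refer to equilibrium, and a subscript indicates an initial state.

Write $b_u$ and $s_u$ for the indicators that slot $u$ is busy and successful, so that $B(t)=\sum_{u=0}^{t-1}b_u$ and $S(t)=\sum_{u=0}^{t-1}s_u$. Let $S_i(t)$ count the successes of node $i$. As functions of the state, let $\beta$, $\sigma$ and $\sigma_i$ be the probabilities of a busy slot, a success, and a success of node $i$. Put $\bar\beta_N=\E\beta$ and $\bar\sigma_N=\E\sigma$. Let $n_k$ be the number of nodes in stage $k$, and let $Z_k=\sum_{j<k}n_j$.

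Positive constants $c,C$ may change from line to line. They depend only on $m$ and $W$, except in Section~\ref{sec:fixed} and Appendices~\ref{app:return} and~\ref{app:fixed}, where they may also depend on $N$ and on the exponents chosen.

\subsection{A Conservation Law}

Put $\gen f(x)=\E_xf(X_1)-f(x)$ and $\mu=m\beta-1$. Sums of windows are familiar potential functions for backoff \cite{GGMM}. We use the fact that all windows share the same drift $\mu$, apart from a push at each success.

\begin{lem}[Common Drift]\label{lem:drift}
With $F_k=\sum_{i:k_i\le k}(w_i-m)$, we have
\begin{align}
\gen w_i&=\mu+a\sigma_i,\label{eq:drift}\\
\gen F_k&=\mu Z_k+a\sigma-(1-m/W_k)\,n_k.\label{eq:flux}
\end{align}
In any equilibrium,
\begin{equation}\label{eq:law}
1-m\bar\beta_N=a\bar\sigma_N/N .
\end{equation}
\end{lem}
\begin{proof}
We have $\sigma_i=(1-\beta)/(w_i-1)$, and a node other than $i$ transmits with probability $\beta-\sigma_i$. Hence $\gen w_i=(m-1)(\beta-\sigma_i)+\sigma_i(W-w_i)$, which is \eqref{eq:drift}. A node contributes to $\gen F_k$ the amount \eqref{eq:drift} if $k_i<k$, the amount $a\sigma_i-(W_k-m)/W_k$ if $k_i=k$, and $a\sigma_i$ if $k_i>k$. This gives \eqref{eq:flux}. Since $F_k$ is bounded, $\E\gen F_k=0$. Letting $k\to\infty$ yields \eqref{eq:law}.
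\end{proof}

\section{Fixed Population: Screening}\label{sec:fixed}

Fix $N\ge2$ and define
\[
\boxed{\ \alpha=-\log\bar\beta_{N-1}/\log m\ }
\]
By \eqref{eq:law}, $\alpha>1$. Let $\tau=\min\{u\ge1:X_u=0\}$. Let $V=\sum_iw_i$, and let $V'$ be the sum of the $N-1$ smallest windows. The next lemma, proved in Appendix~\ref{app:return}, shows that a long absence from $0$ is caused by a single large window.

\begin{lem}[Return Times]\label{lem:return}
Let $1\le p\le2$ and $p<\alpha$.
\begin{itemize}
\item[(a)] $\E_x\tau^p\le CV(x)^p$ and $\Pb_x[\max_{u\le\tau}V(X_u)>w]\le C(V(x)/w)^p$.
\item[(b)] If $\alpha<2$, then $\Pb_0[\max_{u\le\tau}V'(X_u)>w]\le Cw^{-\alpha-\epsilon}$ for some $\epsilon>0$.
\item[(c)] $\Pb_0[\tau>t]\ge t^{-\alpha-o(1)}$ as $t\to\infty$.
\end{itemize}
\end{lem}

\begin{theorem}[Screening Principle]\label{th:fixed}
If $\alpha>2$, then $\Var S(t)+\Var B(t)=O(t)$. If $\alpha=2$, this sum is at most $t^{1+o(1)}$. If $\alpha<2$, there is a function $v(t)=t^{3-\alpha+o(1)}$ such that, as $t\to\infty$,
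\begin{equation}\label{eq:fixed}
\frac{\Var S(t)}{v(t)}\to(\bar\sigma_N-\bar\sigma_{N-1})^2,\qquad
\frac{\Var B(t)}{v(t)}\to(\bar\beta_N-\bar\beta_{N-1})^2 .
\end{equation}
At least one of these limits is positive, so that $H=(3-\alpha)/2$. Moreover, with $e_N=N(\bar\sigma_N-\bar\sigma_{N-1})/\bar\sigma_N$,
\begin{equation}\label{eq:ratio}
\frac{\Var S(t)}{\sum_i\Var S_i(t)}\to\frac{e_N^2}{1+(1-e_N)^2/(N-1)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. It is regenerative; for the general link between return times and LRD of Markov chains, see \cite{CD}.

\begin{remark}\label{rem:screen}\mbox{}

\textbf{R\theremark.1} [Answer to \textbf{Q1}] The channel is long-range dependent when $\bar\beta_{N-1}>1/m^2$. The reaction of the other nodes cannot hide this in both counts, because \eqref{eq:law} does not allow $N$ and $N-1$ nodes to have the same pair of rates.

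\textbf{R\theremark.2} [Answer to \textbf{Q2}] For independent nodes the ratio in \eqref{eq:ratio} equals $1$. Here its limit is at most $e_N^2$, the squared elasticity of throughput with respect to population. As a non-rigorous illustration, Bianchi's fixed point for $m=2$, $W=16$ and $N=40$ gives $0<e_N<0.1$. This would leave less than one percent of the variance in the aggregate.
\end{remark}

\section{Backoff Analysis for Arbitrary Population}\label{sec:uniform}

From now on, constants do not depend on $N$. For real $t\ge1$ define the functions of the state
\[
\Lambda=\sum_i\frac1{w_i},\qquad Y(t)=\sum_i\frac{t}{t+w_i}.
\]
For integer $t$, let $U(t)$ be the number of distinct nodes that transmit in slots $0,\dots,t-1$. Given $X_0$, it is a sum of independent indicators, and its mean lies between $Y(t)$ and $2Y(t)$.

\subsection{Occupancy of the Stages}

We first apply \eqref{eq:drift} to ranked windows. The argument resembles the balance of local times in the Atlas model \cite{BFK}.

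\begin{lem}[No Crowding]\label{lem:crowd}
For all $N$, $k\ge0$, $t\ge1$ and $y>0$,
\begin{gather}
\Pb[Z_k\ge y]\le C(k+1)/y,\qquad \Pb[Y(t)\ge y]\le C\log(2t)/y,\label{eq:crowd}\\
\E\log^2\Lambda\le C,\qquad \E\log(1/\sigma)\le C.\label{eq:logs}
\end{gather}
In particular, $\bar\sigma_N\ge c$.
\end{lem}
\begin{proof}
For $1\le J\le N$, let $V_J$ be the sum of the $J$ smallest windows, attained by a set $I$ of nodes. Let $r_J$ be the distance from $J$ to $\{Z_0,Z_1,\dots\}$. If $r_J\ge2$, some stage $k$ contains $r_J$ disjoint pairs $(i,j)$ with $i\in I$ and $j\notin I$. Marking values after one slot by a prime, we have
\[
V_J(X_1)\le\sum_{i\in I}w_i'-\sum_{\text{pairs}}(w_i'-w_j')_+ .
\]
Each term of the last sum has mean at least $c$. For $k\ge1$ its mean is $\frac12\E_x|w_i'-w_j'|$ by symmetry, and $|w_i'-w_j'|\ge(1-1/m)W_k$ when exactly one of the two transmits. For $k=0$, use the event that $i$ collides with a third stage-$0$ node while $j$ is silent. Thus
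\[
\gen V_J\le J\mu+a\sigma-c(r_J-1)_+ .
\]
The right side is bounded and $V_J\ge0$, so averaging over time shows that its equilibrium mean is nonnegative. Since $\E\mu<0$, we obtain $\E r_J\le C$.

Let $y$ be an integer with $4(k+1)\le y\le N$, and put $d=y/(8(k+1))$. If $Z_k\ge y$, at most $(k+1)(2d+1)\le y/2$ indices $J\le y$ have $r_J<d$. Then $\sum_{J\le y}r_J\ge dy/2$, and Markov's inequality gives the first bound in \eqref{eq:crowd}. If $k$ is least with $W_k\ge t$, then $Y(t)\le\sum_{r\ge0}m^{-r}Z_{k+r+1}$. A union bound with thresholds $cym^{r/2}$ gives the second.

Next, at most one new packet starts its backoff per slot. Attach to every slot, independently, the geometric waiting times that such a packet would use. The packet is in a stage below $k$ only until its first $k$ waiting times have elapsed. Hence in equilibrium $Z_k$ is dominated by a sum of independent indicators with mean at most $\sum_{j<k}W_j$, and $\E Z_k^2\le CW_k^2$. Together with \eqref{eq:crowd},
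\[
\E Z_k\le C\sum_{y\ge1}\min\{(k+1)/y,\;W_k^2/y^2\}\le C(k+1)^2 .
\]
Therefore $\E\Lambda\le\sum_k\E Z_{k+1}/W_k\le C$.

Finally, $\sigma\ge\Lambda\prod_i(1-1/w_i)\ge\Lambda e^{-C\Lambda}$. For $\lambda<1/W$, every success takes the chain out of $\{\Lambda\le\lambda\}$. Entering this set requires a collision from a state with $\Lambda\le m\lambda$. Equating the two flows gives
\[
c\lambda\,\Pb[\lambda/m<\Lambda\le\lambda]\le(m\lambda)^2 ,
\]
so $\Pb[\Lambda\le\lambda]\le C\lambda$. This proves \eqref{eq:logs}, and Jensen's inequality gives $\bar\sigma_N\ge c$.
\end{proof}

Combining $\bar\sigma_{N-1}\ge c$ with \eqref{eq:law} and Theorem~\ref{th:fixed} gives the following.

\begin{corollary}[Approach to Criticality]
As $N\to\infty$, $\alpha=1+\Theta(1/N)$. For all large $N$ the channel has Hurst parameter $1-\Theta(1/N)$.
\end{corollary}

\subsection{Busy Fraction and Short-Term Fairness}

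Equation \eqref{eq:law} places the long-run busy fraction near $1/m$. The same holds over intervals in which almost every node is silent.

\begin{theorem}[Pinning]\label{th:pin}
For all $N$ and $t\ge2$,
\begin{equation}\label{eq:pin}
\E\left|\frac{B(t)}t-\frac1m\right|\le C\left(\frac1{\log t}+\frac1N\right).
\end{equation}
For each $\epsilon>0$ there is $A=A(\epsilon,m,W)$ such that, whenever $2\le t\le e^N$,
\[
\Pb\big[A^{-1}\log t\le1+U(t)\le A\log t\big]\ge1-\epsilon .
\]
\end{theorem}
\begin{proof}
For $r\ge1$ put $y_i=r/(r+w_i)$. Over one slot,
\[
-r(y_i'-y_i)=y_i^2\left[(w_i'-w_i)-\frac{(w_i'-w_i)^2}{r+w_i'}\right].
\]
We have $\E_x(w_i'-w_i)^2\le m^2w_i$, $y_iw_i/r=1-y_i$ and $\sigma_i\le1/w_i\le2y_i$. Hence \eqref{eq:drift} gives
\[
-r\gen y_i\ge\mu y_i+a\sigma_i-C_1y_i(1-y_i).
\]
Sum over $i$ and use the concavity of the logarithm. Since $\sum_iy_i(1-y_i)=r\,\partial_rY(r)$,
\[
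\gen\big(-r\log Y(r)\big)\ge\mu+\frac{a\sigma}{Y(r)}-C_1\frac{\partial\log Y(r)}{\partial\log r}.
\]
Let $\ell\ge\frac14\log2$. Put $r=e^\theta$ and integrate against $2\theta\ell^{-2}d\theta$ on $[0,\ell]$. Let $\Phi$ be the resulting average of $-r\log Y(r)$, and let $z_\theta=Y(e^\ell)/Y(e^\theta)$. Integration by parts gives
\[
\mu\le\gen\Phi+\frac2{\ell^2}\int_0^\ell\left(C_1\log z_\theta-\frac{a\sigma\theta}{Y(e^\ell)}z_\theta\right)d\theta .
\]
Using $C_1\log z-\lambda z\le C_1\log(C_1/\lambda)$, we arrive at
\begin{equation}\label{eq:soft}
\mu\le\gen\Phi+\frac{2C_1}{\ell}\left(\log\frac{Y(e^\ell)}{\ell}+\log\frac1\sigma+C\right).
\end{equation}
By Lemma~\ref{lem:crowd}, the positive parts of both logarithms have mean at most $C$. Also $\Lambda/2\le Y(r)\le r\Lambda$, so $\|\Phi\|_2\le C\ell e^\ell$.

Take $\ell=\frac14\log t$ and sum \eqref{eq:soft} over $t$ slots. The sum of $\gen\Phi(X_u)$ is $\Phi(X_t)-\Phi(X_0)$ minus a martingale, so its $L^2$ norm is $O(t^{3/4}\log t)$. The sum of $\mu(X_u)$ differs from $mB(t)-t$ by a martingale of norm $O(\sqrt t)$. Thus $\E(mB(t)-t)_+\le Ct/\log t$. Since $\E(mB(t)-t)\ge-at/N$, we get \eqref{eq:pin}.

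Now take $\ell=\log t\le N$ and take expectations in \eqref{eq:soft}. As $\E\gen\Phi=0$ and $\E\mu\ge-a/N$, we find $\E\log(Y(t)/\ell)\ge-C$. Hence $\E|\log(Y(t)/\log t)|\le C$. The claim on $U(t)$ follows from the inequalities of Markov and Chebyshev, applied given $X_0$.
\end{proof}

\section{Large Population: Variance and Wavelet Analysis}\label{sec:wavelet}

Put $b^{(j)}=2^{-j}B(2^j)$. The energy of the Haar wavelet at octave $j$ is
\[
d_j(b)=\Var b^{(j)}-\Var b^{(j+1)}=4^{-j-1}\,\E\big(B(2^{j+1})-2B(2^j)\big)^2 .
\]
Define $s^{(j)}$ and $d_j(s)$ in the same way. Each sequence of energies sums to at most $1$. For fractional Gaussian noise with $H<1$, the energies decay exponentially in $j$.

\begin{theorem}[Criticality Principle]\label{th:main}
There are $c>0$ and $\ell_0$, depending only on $m$ and $W$, with the following properties.
\begin{itemize}
\item[(a)] For all $N$ and all $2\le t\le e^{cN}$,
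\[
\boxed{\ \Var S(t)+\Var B(t)\ge\frac{c\,t^2}{(\log t)^{18}}\ }
\]
If $t\le\exp(cN^{1/3})$, the exponent $18$ can be replaced by $6$.
\item[(b)] For every integer $\ell$ with $\ell_0\le\ell\le N^{1/7}$, some octave $j\in[\ell,\ell^7]$ satisfies
\[
j^4d_j(b)+j^2d_j(s)\ge c .
\]
\end{itemize}
\end{theorem}

The idea is that the two rates cannot both be steady. If they were, packets would start at a constant rate and would survive $r$ slots almost independently, with probability of order $1/r$. The number of survivors from the last $T$ slots would then have variance of order $\log T$. Yet the number of packets in backoff is always exactly $N$. Appendix~\ref{app:key} turns this into a proof of the following lemma.

\begin{lem}[No Steady Channel]\label{lem:key}
There are $\delta>0$, $K$ and $\ell_0$, depending only on $m$ and $W$, such that the following holds for all $N$ and all integers $\ell\ge\ell_0$. Let $L$ be the power of two in $[K\ell^2,2K\ell^2)$. Then some $j\in[\ell,L]$ satisfies
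\begin{equation}\label{eq:key}
j^3\,\E\big(mb^{(j)}-1\big)^2+j\sum_{n=j}^{L+1}d_n(s)\ge\delta .
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We enlarge $\ell_0$ when necessary.

\step{Part (b).} Suppose that $j^4d_j(b)+j^2d_j(s)<c_0$ throughout $[\ell,\ell^7]$. By \eqref{eq:pin} and boundedness, $\E(mb^{(\ell^7)}-1)^2\le C\ell^{-7}$. Adding the energies of octaves $j,\dots,\ell^7-1$ gives
\[
\E(mb^{(j)}-1)^2\le Cc_0j^{-3}+C\ell^{-7},\qquad \ell\le j\le L .
\]
The left side of \eqref{eq:key} is then at most $C(c_0+1/\ell)$. This contradicts Lemma~\ref{lem:key} for small $c_0$ and large $\ell_0$.

\step{Part (a), moderate times.} Put $\eta=(\sd S(t)+\sd B(t))/t$ and $\ell=\max\{\ell_0,\lceil2\log_2t\rceil\}$. For $j\ge\ell$, cut $2^j$ slots into blocks of length $t$ and a remainder. This shows that $\sd b^{(j)}$ and $\sd s^{(j)}$ are at most $\eta+2^{-\ell/2}$. By \eqref{eq:law} and \eqref{eq:key},
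\[
\delta\le C\ell^6(\eta^2+2^{-\ell}+N^{-2}).
\]
For $t\le\exp(c_1N^{1/3})$ with $c_1$ small, it follows that $\eta^2\ge c(\log t)^{-6}$.

\step{Part (a), long times.} It remains to prove $\eta\ge cN^{-3}$ for $2\le t\le e^{c_2N}$, because $N\le(c_1^{-1}\log t)^3$ outside the range just treated. Taking $c_2$ small, we may assume that $N$ is large.

Put $\kappa=a\bar\sigma_N/N=-\E\mu$, which is of order $1/N$, and $R_k=N-Z_k$. By \eqref{eq:crowd} there is a stage $j_1\ge cN$ with $\E R_{j_1}\ge N/4$. For small $c_2$ we have $t\le N^{-10}W_{j_1}$. Let $j_2$ be least with $(1-\kappa)^{j_2-j_1}\le1/(2N)$, and let $j_3=j_2+\lceil10\log_mN\rceil$. Then $(1-\kappa)^{j_3-j_1}\ge1/(4N)$.

Let $D_*$ be the set of states in which node $1$ has stage at least $j_3$. We consider two cases together: $D$ is the whole state space and $k\ge j_1$, or $D=D_*$ and $j_1\le k<j_2$. In equilibrium the indicator of $D_*$ changes in a slot with probability at most $2/W_{j_3}$, and $0\le F_k\le NW_k$. In both cases, therefore,
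\[
\E[\gen F_k;D]=\E\big[(1_D(X_0)-1_D(X_1))F_k(X_1)\big]=O(N^{-9}).
\]
The functions $1_D$ and $Z_k$ change only when a node in stage at least $j_1-1$ transmits. They stay constant for $t$ slots except with probability $O(N^{-9})$. Averaging over these slots gives
\[
\E[\mu Z_k;D]=\E\big[(1_DZ_k)(X_0)\,(mB(t)/t-1)\big]+O(N^{-8})=-\kappa\E[Z_k;D]+O(N\eta+N^{-8}).
\]
In the same way, $\E[a\sigma;D]=\kappa N\Pb[D]+O(\eta+N^{-9})$. Substituting in \eqref{eq:flux}, we obtain $\E[n_k;D]=\kappa\E[R_k;D]+O(N\eta+N^{-8})$. Since $R_{k+1}=R_k-n_k$, iteration gives
\begin{equation}\label{eq:geom}
\E[R_{k+1};D]=(1-\kappa)^{k+1-j_1}\E[R_{j_1};D]+O(\eta'),\qquad\eta'=N^2\eta+N^{-7}.
\end{equation}

For the whole space, \eqref{eq:geom} and symmetry yield $N\Pb[D_*]=\E R_{j_3}\ge1/16-C\eta'$. On $D_*$ we have $R_{j_2}\ge1$ and $R_{j_1}\le N$, so \eqref{eq:geom} yields $\Pb[D_*]\le\frac12\Pb[D_*]+C\eta'$. Together these give $N\eta'\ge c$, and hence $\eta\ge cN^{-3}$.
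\end{proof}

The sequence $(b_u,s_u)_{u\in\mathbb Z}$ lies in a compact space, so its laws have weak limit points as $N\to\infty$. Each quantity in Theorem~\ref{th:main} involves finitely many slots and passes to the limit.

\begin{corollary}[Hurst Parameter One]\label{cor:limit}
Every such limit satisfies $\Var S(t)+\Var B(t)\ge ct^2/(\log t)^6$ for all $t\ge2$, and the conclusion of Theorem~\ref{th:main}(b) for all $\ell\ge\ell_0$. In particular, $H=1$.
\end{corollary}

\begin{remark}\mbox{}

\textbf{R\theremark.1} [Answer to \textbf{Q3}] In no large-population limit are the slot outcomes independent. The autocovariances of $b$ and $s$ cannot even both be bounded by a negative power of the lag. By Theorem~\ref{th:pin}, an interval of $t\le e^N$ slots is shared by order $\log t$ nodes, however many are waiting.

\textbf{R\theremark.2} A variance of order $t^2$ could come from a rate that is random but constant in time. Such a rate contributes nothing to the wavelet energies. Part (b) therefore shows that the limiting channel keeps fluctuating at arbitrarily low frequencies. Along the octaves it provides, the energy is that of $1/f$ noise up to a factor $\log^4(1/f)$.
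\end{remark}

\section{Concluding Remarks}

Under A.1--A.3, exponential backoff creates long-range dependence without any heavy-tailed input. For fixed $N$, the interaction keeps the form of the Hurst formula of \cite{CJ} and multiplies the variance of the throughput by the factor \eqref{eq:ratio}. As $N$ grows, the protocol holds the busy fraction near $1/m$ and the Hurst parameter rises to one.

Several questions remain open. Theorem~\ref{th:main} bounds a sum of two variances and does not say which of them is large. In particular, it does not settle whether the successes alone can have a memoryless limit. We have not proved that $e_N\to0$. The exponents $6$ and $18$ are unlikely to be sharp; we conjecture that $d_j(b)$ is of order $j^{-4}$ at every large octave in the limit. Uniform backoff windows and a finite retry limit are not covered, since \eqref{eq:drift} is then no longer exact.

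\appendices

\section{Proof of Lemma~\ref{lem:return}}\label{app:return}

As in \cite{CMB}, we use induction on $N$. Assume that every smaller system reaches $0$ in finite mean time from every state, which is clear for one node. Then \eqref{eq:law} holds for these systems and $\alpha>1$. Part (a) with $p=1$ will close the induction.

Put $g=(N-1)\mu+a\sigma$ and $Q=\sum_{i<j}w_iw_j$. The mean product of the increments of two different windows is $(m-1)^2$. Hence \eqref{eq:drift} gives
\begin{equation}\label{eq:Q}
\gen Q\le Vg+C,\qquad \gen V^2\le CV,\qquad \E_x|V(X_1)-V(x)|\le C .
\end{equation}
We choose a bounded horizon $T(x)$ for each state and write $\mathcal Df(x)=\E_xf(X_{T(x)})-f(x)$.

\step{Step 1: Two large windows.} Compactify the state space by allowing stage $\infty$, in which a node never transmits. Consider a point with $n\le N-2$ finite coordinates. From it, the long-run mean of $g$ is $a\bar\sigma_n(1-(N-1)/n)<0$ by \eqref{eq:law}, or $1-N$ if $n=0$. Thus $\E_x\sum_{u<T}g(X_u)<-1$ for some $T$. This expectation is a polynomial in the $1/w_i$, so the inequality persists on a neighborhood.

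Finitely many such neighborhoods cover the compact set of all these points. Let $\mathcal O$ be their union, and use their horizons on $\mathcal O$. By \eqref{eq:Q}, we have $\mathcal DQ\le-V+C$ and $\mathcal DV^2\le CV$ there. For a large constant $K_0$, it follows that $\mathcal D(V^2+K_0Q)\le-V$ on $\mathcal O$ outside a finite set. Put $G_1=(V^2+K_0Q)^{p/2}$, which is of order $V^p$. On the same states, concavity gives
\begin{equation}\label{eq:G}
\mathcal DG_1\le-cV^{p-1}.
\end{equation}

\step{Step 2: One large window.} Outside $\mathcal O$ the function $V'$ is bounded, by compactness. So the $N-1$ lowest nodes have finitely many possible configurations $x'$. Fix $x'$ and a horizon $T$, and let the remaining window $w$ tend to infinity. Then
\[
G_1=w^p+p(1+K_0/2)w^{p-1}V'+O(w^{p-2}).
\]
The large node transmits in a given slot with probability $(1+o(1))/w$. Its transmission makes $G_1$ equal to $(m^p+o(1))w^p$ if another node transmits, and to $O(1)$ otherwise. Therefore
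\[
w^{1-p}\mathcal DG_1\to\E_{x'}\Big[\sum_{u<T}(m^pb_u-1)+p(1+K_0/2)\big(V(X_T)-V(x')\big)\Big],
\]
where the right side refers to $N-1$ nodes. Its second term is $o(T)$ by \eqref{eq:drift} and \eqref{eq:law}. Its first term is $(m^p\bar\beta_{N-1}-1+o(1))T$, and $m^p\bar\beta_{N-1}<1$. With a large fixed $T$, \eqref{eq:G} thus holds at all states outside a finite set $F$.

\step{Step 3: Part (a).} Observe the chain at the successive horizons until it enters $F$. Then $G_1$ is a supermartingale. So is $(G_1^{1/p}+c'n)^p$ for small $c'>0$, where $n$ counts the observations. This follows from \eqref{eq:G} and the concavity of $x\mapsto(x^{1/p}+y)^p$; compare \cite{AIM}. Windows grow by a bounded factor between observations, so both bounds in (a) hold with the entrance time in place of $\tau$.

From $F$, the chain visits $0$ within $N$ slots with probability at least $c$. Otherwise it is in a fixed finite set, and we start again. The number of rounds has a geometric tail. Minkowski's inequality and a union bound now give (a).

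\step{Step 4: Part (b).} Start in $\mathcal O$ and follow the $N-1$ nodes that are initially lowest. Over the horizon, the increment of their total window has mean at most $-1$ and second moment at most $CV'$. For $x\ge-1$ and $0<\epsilon_0\le1$,
\[
(1+x)^{1+\epsilon_0}\le1+(1+\epsilon_0)x+\epsilon_0x^2 .
\]
Hence $\mathcal D(V')^{1+\epsilon_0}\le0$ on $\mathcal O$, for an $\epsilon_0>0$ that does not depend on $p$. Put $G_2=Q^{p-1}(V')^{(2-p)(1+\epsilon_0)}$. By H\"older's inequality, $\mathcal DG_2\le0$ on $\mathcal O$ outside a finite set. Outside $\mathcal O$ we have $\mathcal DG_2\le CV^{p-1}$, since $V'$ is bounded there and $Q\le VV'$.

Thus $G_2+CG_1$ has nonpositive drift outside a finite set. Also $Q\ge(V')^2/N$, so $G_2\ge c(V')^{p+(2-p)\epsilon_0}$. This exponent exceeds $\alpha$ when $p$ is close to $\alpha<2$. The argument of Step 3 proves (b).

\step{Step 5: Part (c).} Let $x_k=(k,0,\dots,0)$. From $x_k$, the probability of reaching $x_{k+1}$ with exactly one transmission of node $1$ is positive. It tends to $\bar\beta_{N-1}$ as $k\to\infty$. Indeed, the law of the other nodes at that transmission tends to their equilibrium, and after a collision they return to $0$ in a time that is tight in $k$. So $x_k$ is reached before $\tau$ with probability at least $m^{-\alpha k-o(k)}$. Node $1$ then stays silent for $\lfloor W_k\rfloor$ slots with probability at least $c$. \qed

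\section{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}

Let $h_u$ be a fixed function of the set of nodes that transmit in slot $u$, with $\E h_u=0$ and $|h_u|\le1$. Let $\Delta_i$ be its equilibrium mean in the system without node $i$. For $\alpha<2$ we prove
\begin{equation}\label{eq:general}
\Var\sum_{u<t}h_u=\Big(\frac1N\sum_i\Delta_i^2+o(1)\Big)v(t),
\end{equation}
with $v$ not depending on $h$.

\step{Step 1: Reduction to one cycle.} For a sequence $f$ defined on a cycle $[0,\tau)$ from $0$ to $0$, introduce the seminorm
\[
\|f\|_{[t]}^2=\pi(0)\sum_{j\in\mathbb Z}\E_0\Big(\sum_{u\in[j,j+t)\cap[0,\tau)}f_u\Big)^2,\qquad v(t)=\|1\|_{[t]}^2 .
\]
Split $\sum_{u<t}h_u$ into the contribution of a cycle begun before time $0$ and those of the cycles begun at times $0,\dots,t-1$. Their second moments add up to $\|h\|_{[t]}^2$.

A full cycle has mean zero. For $p$ as in Lemma~\ref{lem:return}, a cycle begun at $t-r$ therefore has conditional mean at most $\E_0(\tau-r)_+\le Cr^{1-p}$ in absolute value. After subtracting these means, the contributions are orthogonal. Hence
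\begin{equation}\label{eq:cycle}
\sd\sum_{u<t}h_u=\|h\|_{[t]}+O(t^{2-p}\log t).
\end{equation}
At most $\tau+t$ values of $j$ contribute to the seminorm, and
\begin{equation}\label{eq:elem}
(\tau+t)\min(\tau,r)^2\le2t\,r^{2-p}\tau^p\qquad(r\le t).
\end{equation}
So $\|h\|_{[t]}^2\le v(t)\le Ct^{3-p}$, which settles the cases $\alpha\ge2$.

Now let $\alpha<2$. Since $v(t)\ge\pi(0)t^3\Pb_0[\tau\ge2t]$, Lemma~\ref{lem:return}(c) gives $v(t)=t^{3-\alpha+o(1)}$. For $p$ near $\alpha>1$, the error in \eqref{eq:cycle} is $o(\sqrt{v(t)})$.

\step{Step 2: Structure of a long cycle.} Fix a small $\theta>0$ and put $w=t^{1-\theta}$ and $\underline w=t^{1-5\theta}$. Let $I$ be the first node whose window exceeds $w$ in the cycle. Break ties uniformly, and choose $I$ uniformly if there is no such node. By symmetry, $I$ is uniform and independent of $\tau$. Put $R=\max_{r\le\tau}|\sum_{u<r}(h_u-\Delta_I)|$. We claim that
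\begin{equation}\label{eq:irreg}
\Pb_0\big[R>t^{1-\theta/2},\ \tau\le t^{1+\theta}\big]\le Ct^{-\alpha-2\theta}.
\end{equation}

By Lemma~\ref{lem:return}(a) and (b), for small $\theta$ we may discard cycles in which $V$ exceeds $t^2$ or $V'$ exceeds $\underline w$. While all windows are at most $w$, the cycle ends within $Cw$ slots with probability at least $1/2$. So we may also discard cycles in which this first phase lasts more than $w\log^2t$ slots.

A window exceeds $w$ with probability at most $t^{-\alpha(1-\theta)+o(1)}$. A second phase then runs until node $I$ succeeds. In the cycles retained, it consists of $O(\log t)$ silent periods of $I$, each followed by one transmission. During each period the other nodes evolve as an autonomous system, starting with total window at most $\underline w$.

That system takes more than $w$ slots to reach $0$ with probability at most $C\underline w/w$. Its own cycles have a finite moment of some order $p'\in(1,2]$. For independent centered variables, $\E|\sum\xi_i|^{p'}\le2\sum\E|\xi_i|^{p'}$ \cite{BE}. Apply this and Doob's inequality to the cycle sums, and a union bound to the cycle lengths. The partial sums of $h_u-\Delta_I$ in that system then exceed $Cw$ within $t^{1+\theta}$ slots with probability at most
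\[
C\underline w/w+Ct^{1+\theta}w^{-p'}\le Ct^{-4\theta},
\]
provided that $7\theta\le p'-1$.

After $I$ succeeds, $V\le\underline w+W$. The rest of the cycle therefore exceeds $w$ slots with probability at most $Ct^{-4\theta}$. These last two exceptions have total probability at most $t^{-\alpha(1-\theta)-4\theta+o(1)}\le Ct^{-\alpha-2\theta}$. In all remaining cases $R\le Cw\log^2t$, which proves \eqref{eq:irreg}.

\step{Step 3: Conclusion.} We have $R\le2\tau$ and
\[
\|h-\Delta_I\|_{[t]}^2\le C\,\E_0\big[(\tau+t)\min(R,t)^2\big].
\]
The event $\tau>t^{1+\theta}$ contributes $O(t^{3-p-\theta(p-1)})$. The event $R\le t^{1-\theta/2}$ contributes $O(t^{3-p-\theta(2-p)/2})$ by \eqref{eq:elem}. The rest contributes $O(t^{3-\alpha-\theta})$ by \eqref{eq:irreg}. For $p$ near $\alpha$, all three are $o(v(t))$. Since $\|\Delta_I\|_{[t]}^2=N^{-1}\sum_i\Delta_i^2\,v(t)$, we obtain \eqref{eq:general}.

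The choices $h_u=s_u-\bar\sigma_N$ and $h_u=b_u-\bar\beta_N$ give \eqref{eq:fixed}. If both limits vanished, \eqref{eq:law} would give $a\bar\sigma_N/N=a\bar\sigma_N/(N-1)$, which is impossible. For the centered successes of node $1$,
\[
\Delta_1=-\frac{\bar\sigma_N}N,\qquad
\Delta_i=\frac{\bar\sigma_{N-1}}{N-1}-\frac{\bar\sigma_N}N=\frac{\bar\sigma_N}{N}\cdot\frac{1-e_N}{N-1}\quad(i\ne1).
\]
Substituting in \eqref{eq:general} yields \eqref{eq:ratio}. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We choose constants $K_1$, $K$, $K_2$, $\delta$ and $\ell_0$ in this order. The generic constants $c,C$ do not depend on them. Run the equilibrium chain over all integer times, and put
\[
T=2^L,\qquad t_0=2^{2\ell},\qquad \xi=\sqrt{K_1/L},\qquad z=e^{\mathrm i\xi},\qquad \zeta=z-1 .
\]
Let $\hat s$ be the average of $s_u$ over $-2T\le u<-T$.

\step{Step 1: A survival function.} Put $\omega_k=W_k-m$, which lies between $cW_k$ and $W_k$. Let $\nu_r$ be the chain that moves from $k$ to $k+1$ with probability $1/W_k$ and otherwise stays. Define
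\[
\psi(r,k)=\E[1/\omega_{\nu_r}\mid\nu_0=k],\qquad q(r,k)=\omega_k\psi(r,k).
\]
One may think of $q(r,k)$ as the probability that a packet in stage $k$ survives $r$ slots when $\beta$ is frozen at $1/m$. We need the following estimates:
\begin{gather}
\frac1{mr+W_k}\le\psi(r,k)\le\frac C{r+W_k},\qquad 0\le1-q(r,k)\le\min(1,r/W_k),\label{eq:psi1}\\
0\le\psi(r,k)-\psi(r+1,k)=\frac{\psi(r,k)-\psi(r,k+1)}{W_k}\le\frac C{(r+W_k)^2}.\label{eq:psi2}
\end{gather}
The lower bound on $\psi$ is Jensen's inequality, since $\E W_{\nu_r}=W_k+(m-1)r$. Also $1-q(r,k)\le\Pb[\nu_r\ne k]$. For $j=1,2$, Jensen's inequality shows that $x_r=\E W_{\nu_r}^{-j}$ satisfies $x_{r+1}\le x_r-cx_r^{1+1/j}$. Hence $x_r^{-1/j}\ge W_k+cr$. The case $j=1$ gives the upper bound on $\psi$. Conditioning on the last step and using $j=2$ gives the inequalities in \eqref{eq:psi2}. Conditioning on the first step gives the equality.

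\step{Step 2: A product over the nodes.} Let $f(r,k)=1+\zeta q(r,k)$. Then
\begin{equation}\label{eq:mod}
|f|^2=1-|\zeta|^2q(1-q),
\end{equation}
and $1/2\le|f|\le1$ for large $\ell$. For $t_0\le r\le T$, evaluate the following quantities at the state $X_{-r}$:
\[
Y_r=Y(r),\qquad \Pi_r=\prod_if(r,k_i),\qquad \Psi_r=\sum_i\phi(r,k_i),\quad\text{where }\phi(r,k)=\frac{\psi(r-1,k+1)}{f(r-1,k)} .
\]
Put $\lambda_r=\log f(r-1,0)$, with the principal logarithm, and
\[
\rho_r=\E\big[\Pi_{r-1}e^{-\lambda_rs_{-r}}\mid X_{-r}\big]/\Pi_r .
\]
The exponential removes the factor of a newly started packet.

To compute $\rho_r$, first treat every transmission as a collision and then correct for the successes. Write $q_k,f_k,\psi_k$ for the values at $(r-1,k)$. Using the equality in \eqref{eq:psi2} for the denominator, we get
\[
\rho_r=\frac{\displaystyle\prod_i\Big(1+\zeta\frac{q_{k_i+1}-q_{k_i}}{w_if_{k_i}}\Big)-\zeta\sum_i\frac{\sigma_iq_{k_i+1}}{f_{k_i}}}
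{\displaystyle\prod_i\Big(1+\zeta\frac{\omega_{k_i}\psi_{k_i+1}-q_{k_i}}{w_if_{k_i}}\Big)} .
\]
By \eqref{eq:psi1}, each of the three terms belonging to node $i$ is $O(1/(r+w_i))$. Their absolute values therefore sum to $O(Y_r/r)$. To first order, node $i$ contributes $\zeta\phi(r,k_i)$ times
\[
\frac{\omega_{k_i+1}-\omega_{k_i}}{w_i}-\sigma_i\omega_{k_i+1}=(m-1)-m(1-\beta)=\mu ,
\]
where we used $\omega_{k_i+1}=m(w_i-1)$. Consequently,
\begin{equation}\label{eq:rho}
\log\rho_r=\zeta\,\mu(X_{-r})\Psi_r+O(r^{-3/2})\qquad\text{if }Y_r\le r^{1/4}.
\end{equation}

\step{Step 3: A martingale.} As $r$ decreases from $T$, define
\[
A_r=\sum_{r<n\le T}\big(\log\rho_n+(s_{-n}-\hat s)\lambda_n\big),\qquad
M_r=\Pi_r\exp\Big(\hat s\sum_{t_0<n\le r}\lambda_n-A_r\Big).
\]
Stop as soon as $Y_r>r^{1/4}$, $|A_r|>1/10$ or $r=t_0$. Since $\hat s$ is known at time $-T$, the definition of $\rho_r$ makes the stopped process $M$ a martingale. The increments of $A$ up to the stopping time are $O(t_0^{-3/4})$. As $|\Pi_r|\le1$ and $\operatorname{Re}\lambda_n\le0$, we have $|M_r|\le5/4$ up to that time.

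The initial value of $M$ is small. By \eqref{eq:psi1} and \eqref{eq:mod}, $\operatorname{Re}\lambda_n\le-c\xi^2/n$, so $|M_T|\le e^{-cK_1\hat s}$. The average $\hat s$ is within $T^{-1/2}$ in $L^2$ of the corresponding average of $\sigma(X_u)$. Jensen's inequality gives
\[
\E|M_T|\le\E e^{-cK_1\sigma}+cK_1T^{-1/2}.
\]
By \eqref{eq:logs}, we can fix $K_1$ so that this is at most $1/10$ for all $N$ and all large $\ell$.

At the other end we use the fixed number of packets. Since $f/z=1+(z^{-1}-1)(1-q)$ has modulus at most one, \eqref{eq:psi1} gives $|z^{-N}\Pi_{t_0}-1|\le2\xi Y_{t_0}$. Let $\mathcal G$ be the event that
\begin{itemize}
\item[(i)] $2\xi Y_{t_0}\le1/10$;
\item[(ii)] $Y_r\le r^{1/4}$ for all $t_0\le r\le T$;
\item[(iii)] $|A_r|\le1/10$ for all $t_0\le r\le T$.
\end{itemize}
On $\mathcal G$, the final value of $z^{-N}M$ is within $1/4$ of $1$. Optional stopping gives $\frac1{10}\ge\frac34\Pb[\mathcal G]-\frac54(1-\Pb[\mathcal G])$. Hence
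\begin{equation}\label{eq:good}
\Pb[\mathcal G]<0.7 .
\end{equation}
We now suppose that \eqref{eq:key} fails for every $j\in[\ell,L]$, and contradict \eqref{eq:good}.

\step{Step 4: Conditions (i) and (ii).} By \eqref{eq:crowd}, condition (i) fails with probability at most $C\xi\ell\le C\sqrt{K_1/K}$. Fix $K\ge1$ so that this is at most $0.01$.

For each power of two $J\le L$, let
\[
\mathcal G_J=\{Y_{2^J}\le K_2J^{3/4}L^{1/4}\}.
\]
By \eqref{eq:crowd}, $\sum_J\Pb[\mathcal G_J^c]\le C/K_2$. Fix $K_2\ge1$ so that this is at most $0.01$.

Let $Y_J^*$ be $Y_{2^J}$ plus the number of nodes that transmit during $[-2^J,0)$. A silent node keeps its window, so $Y_r\le Y_J^*$ for $r\le2^J$. By the description of $U(t)$ in Section~\ref{sec:uniform},
\begin{equation}\label{eq:Ystar}
\E\big[(Y_J^*)^2\mid X_{-2^J}\big]\le C(1+Y_{2^J})^2 .
\end{equation}
In particular, the probability that $\mathcal G_L$ holds and (ii) fails is at most $CK_2^2L^2t_0^{-1/2}$. This is below $0.01$ for large $\ell$.

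\step{Step 5: Variation of the weights.} For $2\ell\le j<L$, call the slots $-r$ with $2^j<r\le2^{j+1}$ block $j$. With $r$ in this range, put
\[
\Gamma_j=2^j\Big(\max_r|\Psi_r|+\sum_r|\Psi_{r-1}-\Psi_r|\Big).
\]
From \eqref{eq:psi1} and \eqref{eq:psi2},
\[
|\phi(r,k)|\le\frac C{r+W_k},\qquad
|\phi(r-1,k)-\phi(r,k)|\le\frac C{(r+W_k)^2},\qquad
|\phi(r,k)-\phi(r,0)|\le\frac Cr\min\Big(1,\frac{W_k}r\Big).
\]
Let $g_r$ be the sum of $\min(1,w_i/r)$ over the nodes that transmit in slot $-r$. Then
\[
|\Psi_r|\le CY_r/r,\qquad |\Psi_{r-1}-\Psi_r|\le CY_r/r^2+Cg_r/r .
\]
Given $X_{-r}$, both the mean and the variance of $g_r$ are at most $2Y_r/r$.

Let $J$ be the power of two with $J/2\le j<J$. The sum of $g_r$ over the block is a compensator of size at most $2Y_J^*$, plus a martingale whose predictable variation is at most $2Y_J^*$. By \eqref{eq:Ystar},
\begin{equation}\label{eq:Gamma}
\|\Gamma_j1_{\mathcal G_J}\|_2\le CK_2\,j^{3/4}L^{1/4}.
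\end{equation}

\step{Step 6: Partial sums.} Let $\mathcal B_j$ and $\mathcal S_j$ be $2^{-j}$ times the largest absolute partial sums of $\mu(X_u)$ and of $s_u-\hat s$, respectively, in block $j$. Let $I\subset[-T,0)$ be a dyadic interval of length $2^i$ with $i\ge\ell$. Write $\mu_I$ and $s_I$ for the averages of $\mu(X_u)$ and $s_u$ over $I$. The variables $mb_u-1-\mu(X_u)$ are bounded martingale differences, so the failure of \eqref{eq:key} gives
\[
\|\mu_I\|_2\le\sqrt\delta\,i^{-3/2}+m2^{-i/2}.
\]

For $s_I$, let $\Sigma$ be the empirical variance of the averages of $s$ over the dyadic intervals of length $2^i$ in $[-2T,2T)$. Then $\E\Sigma=\sum_{n=i}^{L+1}d_n(s)\le\delta/i$. Shift the pair $(s_I,\hat s)$ in time by each of $0,2^i,\dots,T-2^i$, which does not change its law. Averaged over these shifts, the squared distance of either member from the overall average on $[-2T,2T)$ is at most $4\Sigma$. Hence $\|s_I-\hat s\|_2^2\le16\delta/i$.

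An initial segment of block $j$ is a union of at most one dyadic interval of each length, and the block contains $2^{j-i}$ such intervals of length $2^i$. Therefore
\[
\|\mathcal S_j\|_2\le\sum_{i\le j}2^{-(j-i)/2}\max_{|I|=2^i}\|s_I-\hat s\|_2 ,
\]
and likewise for $\mathcal B_j$. The terms with $i<j/2$ contribute $O(2^{-j/4})$. For $\ell_0$ large in terms of $\delta$, we conclude that
\begin{equation}\label{eq:max}
\|\mathcal B_j\|_2\le C\sqrt\delta\,j^{-3/2},\qquad\|\mathcal S_j\|_2\le C\sqrt\delta\,j^{-1/2}.
\end{equation}

\step{Step 7: Condition (iii).} We have $|\lambda_n|\le C\xi/n$ and $|\lambda_n-\lambda_{n+1}|\le C\xi/n^2$. When (ii) holds, \eqref{eq:rho} and summation by parts in each block give
\[
\max_r|A_r|\le C\xi\sum_{j=2\ell}^{L-1}(\Gamma_j\mathcal B_j+\mathcal S_j)+Ct_0^{-1/2}.
\]
By \eqref{eq:Gamma}, \eqref{eq:max} and the Cauchy--Schwarz inequality, the expectation of the first term on $\bigcap_J\mathcal G_J$ is at most
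\[
CK_2\,\xi\sqrt\delta\sum_{j=1}^{L}\big(L^{1/4}j^{-3/4}+j^{-1/2}\big)\le CK_2\sqrt{K_1\delta}.
\]
Fix $\delta$ small and then $\ell_0$ large. By Markov's inequality, the probability that (ii) and all the $\mathcal G_J$ hold while (iii) fails is at most $0.01$. Together with Step 4, this gives $\Pb[\mathcal G]\ge0.96$, contradicting \eqref{eq:good}. \qed

\end{document}
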